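\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}

\begin{frontmatter}

\title{Existence and Consistency of Sobolev-Regularized \\ Pairwise Alignment via the Extreme Value Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Registration of functional data estimates the time warping that carries one signal onto another. Wu (2026) penalizes the Centered Log-Ratio (CLR) transform of the warp in a second-order Sobolev space, and proves that optimal warps exist for four mismatch functionals and that finite-dimensional estimators are consistent for three of them. Those proofs, like the standard ones for Tikhonov regularization, combine weak compactness, a compact embedding, weak lower semicontinuity, and the Radon--Riesz property. This study proves both results at full strength without the weak topology. A sine expansion identifies the Sobolev unit ball with a closed subset of the Hilbert cube, after which each theorem follows by minimizing one continuous function on a compact set. For consistency, that set is a ball centered at the \emph{negative} of the true parameter. The estimators must leave this ball, and the parallelogram law then gives convergence in the Sobolev norm.
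\end{abstract}

\end{frontmatter}

\section{Introduction}

Functional observations often display the same features at different times. Registration separates this phase variation from variation in amplitude \citep{marron2015}. In the pairwise problem, we are given signals $f$ and $g$ on $I=[0,1]$ and seek an increasing diffeomorphism $\gamma$ of $I$ for which $g\circ\gamma$ is close to $f$. Established approaches include least squares with a roughness penalty on the warp \citep{ramsay1998} and the Fisher--Rao framework, which compares square-root velocities of the signals \citep{srivastava2011}.

To avoid differentiating the data, \citet{wu2026} compares the signals themselves and applies a Sobolev penalty to the CLR transform of the warp. That work has two main theoretical results. The first is the \textit{existence} of an optimal warp for each of four mismatch functionals (Theorems 1--4 there, and Lemma 1 for finite bases). The second is the noise-free \textit{consistency} of the finite-basis estimator, in the Sobolev norm, for three of them (Propositions 4--6 there).

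Both are proved by the standard argument for nonlinear Tikhonov regularization \citep{seidman1989,engl1989}, whose finite-dimensional versions were developed by \citet{neubauer1989} and \citet{poschl2010}. It is the simplest earlier proof that we know, and recent accounts still follow it \citep[Section 3.1.3]{kirisits2025}. However, it moves among three modes of convergence. Weak compactness produces a weakly convergent subsequence. A compact embedding makes the convergence uniform, which handles the mismatch, while weak lower semicontinuity handles the penalty. For consistency, one must also identify the limit, return to the whole sequence, prove convergence of the norms, and upgrade to strong convergence by the Radon--Riesz property.

In this study, we replace that chain by a more elementary argument with two components:
\begin{enumerate}
\item \textit{Existence from the Hilbert Cube:} The penalty is a weighted sum of squares in explicit Fourier coordinates. This shows directly that its unit ball is compact in the uniform norm. Treating the radius as a separate variable then reduces existence to the extreme value theorem for a continuous function.
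\item \textit{Consistency from a Reflected Ball:} If $\psi_0$ is the true parameter, a ball centered at $-\psi_0$ of radius less than $2\|\psi_0\|$ omits $\psi_0$. The mismatch has a positive minimum on this ball, so the estimators eventually stay outside it. Their norms are at most $\|\psi_0\|+o(1)$, and the parallelogram law finishes the proof. No subsequence or limit point of the estimators is considered.
\end{enumerate}
No result of \citet{wu2026} and no theorem about Sobolev spaces is assumed.

The paper proceeds as follows. Section 2 introduces the parameter space and its compact unit ball. Section 3 defines the objectives and gives the existence theorem. Section 4 gives the consistency theorem and compares the two routes, and Section 5 discusses the origins of the ingredients. The Appendices contain complete proofs.

\section{Warp Linearization and the Sobolev Unit Ball}

Throughout, $C(I)$ carries the uniform norm $\|\cdot\|_\infty$. Compactness of a set of functions always refers to this norm.

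\subsection{Review: The CLR Representation of Warping Functions}

Each $\psi\in C(I)$ defines an increasing $C^1$ diffeomorphism of $I$ by
\begin{equation}
\gamma_\psi(t)=\frac{\int_0^t e^{\psi(s)}\,ds}{\int_0^1 e^{\psi(s)}\,ds}.
\label{eq:warp}
\end{equation}
When $\psi$ has mean zero, it is recovered from the warp by the CLR transform \citep{egozcue2006,ma2024}:
\begin{equation}
\psi=\log\gamma_\psi'-\int_0^1\log\gamma_\psi'(s)\,ds.
\label{eq:clr}
\end{equation}

\subsection{The Sobolev Space and Its Unit Ball}

\begin{definition}[The Sobolev Space $\HH$]
Let $\HH$ consist of all $\psi\in C^1(I)$ such that $\psi'$ is absolutely continuous, $\psi''\in\LL^2(I)$, and $\int_0^1\psi=0$. Its norm, which comes from an inner product, is given by
$$
\|\psi\|_{\HH}^2=\|\psi'\|_{\LL^2}^2+\|\psi''\|_{\LL^2}^2 .
$$
We write $\BB=\{\psi\in\HH:\|\psi\|_{\HH}\le1\}$.
\end{definition}

\begin{proposition}[Compact Unit Ball]
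\label{prop:ball}
$\BB$ is a compact subset of $C(I)$.
\end{proposition}

The proof is in \ref{app:ball}. A compact embedding theorem says only that the \emph{closure} of $\BB$ is compact, and the standard route uses the weak topology to show that limits stay in $\BB$. In Fourier coordinates both facts come together, because $\BB$ is cut out of a cube by inequalities that each involve finitely many coordinates.

\section{The Regularized Alignment Problem}

\subsection{The Objective and the Four Mismatch Terms}

Let $f\in\LL^2(I)$, $g\in C(I)$, and $\lambda>0$. The objectives of \citet{wu2026} are
\begin{equation}
\OO_i(\psi)=\D_i(\psi)+\lambda\|\psi\|_{\HH}^2,
\qquad
\D_i(\psi)=\int_0^1\bigl(f(t)-A_\psi(t)\bigr)^2\,W_\psi(t)\,dt,
\label{eq:obj}
\end{equation}
where the index $i$ selects the aligned signal $A_\psi$ and the weight $W_\psi$:
\begin{enumerate}
\item \textbf{Standard $\LL^2$:} $A_\psi=g\circ\gamma_\psi$ and $W_\psi=1$.
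\item \textbf{Symmetric $\LL^2$:} $A_\psi=g\circ\gamma_\psi$ and $W_\psi=(1+\gamma_\psi')/2$.
\item \textbf{Isometry:} $A_\psi=(g\circ\gamma_\psi)\sqrt{\gamma_\psi'}$ and $W_\psi=1$.
\item \textbf{Jacobian-Weighted $\LL^2$:} $A_\psi=g\circ\gamma_\psi$ and $W_\psi=\sqrt{\gamma_\psi'}$.
\end{enumerate}

\subsection{Continuity and Identifiability}

Besides $\D_i\ge0$, we need two properties of the mismatch. Both are proved in \ref{app:mismatch}, and the second is used only for consistency.

\begin{lemma}[Continuity]
\label{lem:cont}
For each $i\in\{1,2,3,4\}$, the functional $\D_i$ is continuous on $C(I)$.
\end{lemma}

\begin{definition}[Reasonable Signal]
Following \citet{wu2026}, we call $f\in C(I)$ \textit{reasonable} if $I$ is a finite union of intervals on each of which $f$ is strictly monotone.
\end{definition}

\begin{lemma}[Identifiability]
\label{lem:ident}
Let $f$ be reasonable, $\psi_0\in\HH$, and $g=f\circ\gamma_{\psi_0}^{-1}$. For $i\in\{1,2,4\}$, the only zero of $\D_i$ in $\HH$ is $\psi_0$.
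\end{lemma}

\subsection{Existence of an Optimal Warp}

\begin{theorem}[Existence for All Four Methods]
\label{thm:exist}
Let $f\in\LL^2(I)$, $g\in C(I)$, $\lambda>0$, and $i\in\{1,2,3,4\}$. Let $V$ be either $\HH$ or a finite-dimensional subspace of $\HH$. Then $\OO_i$ attains its minimum over $V$.
\end{theorem}

The case $V=\HH$ contains Theorems 1--4 of \citet{wu2026}, which assume that $f$ is also continuous. The finite-dimensional case is Lemma 1 there. The penalty is not continuous in the uniform norm, so the proof (\ref{app:exist}) writes $\psi=su$ with $u\in\BB$ and minimizes the continuous function $\D_i(su)+\lambda s^2$ instead.

\section{Finite-Basis Estimation and Comparison of Proofs}

\subsection{Consistency in the Noise-Free Model}

Let $\HH_d$, $d=1,2,\dots$, be finite-dimensional subspaces of $\HH$, such as spans of centered cubic B-splines, and let $\lambda_d>0$. The estimator is any
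\begin{equation}
\hat\psi_d\in\operatorname*{arg\,min}_{\psi\in\HH_d}\left\{\D_i(\psi)+\lambda_d\|\psi\|_{\HH}^2\right\}.
\label{eq:est}
\end{equation}
It exists by Theorem \ref{thm:exist}.

\begin{theorem}[Consistency of Methods 1, 2, and 4]
\label{thm:consis}
Let $f$ be reasonable, $\psi_0\in\HH$, $g=f\circ\gamma_{\psi_0}^{-1}$, and $i\in\{1,2,4\}$. Suppose that there are $\tilde\psi_d\in\HH_d$ such that, as $d\to\infty$,
$$
\|\tilde\psi_d-\psi_0\|_{\HH}\to0,\qquad \lambda_d\to0,\qquad \D_i(\tilde\psi_d)=o(\lambda_d).
$$
Then $\|\hat\psi_d-\psi_0\|_{\HH}\to0$ for every choice of minimizers in Equation \eqref{eq:est}.
\end{theorem}

This contains Propositions 4--6 of \citet{wu2026}. Method 3 is excluded, as it is there.

The proof (\ref{app:consis}) has a simple picture. Put $\rho=\|\psi_0\|_{\HH}>0$. The ball $\rho\BB$ lies inside the reflected ball $-\psi_0+2\rho\BB$ and touches its bounding sphere only at $\psi_0$. If we enlarge the inner ball slightly and shrink the outer ball slightly, only a thin crescent near $\psi_0$ protrudes. For large $d$, the penalty keeps $\hat\psi_d$ inside the first ball and the mismatch keeps it outside the second, so $\hat\psi_d$ lies in this crescent.

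\subsection{Comparison with the Standard Argument}

The standard argument can also be written once for all the mismatch terms. Table \ref{tab:compare} therefore compares the present proof with that merged version, so that removing repetition does not count as a simplification.

\begin{table}[ht]
\centering
\caption{Steps Required by the Two Routes}
\label{tab:compare}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|p{6.6cm}|p{5.2cm}|}
\hline
\textbf{Stage} & \textbf{Standard Route} & \textbf{Present Route} \\ \hline
Compactness & Completeness of $\HH$; weak compactness of balls; compact Sobolev embedding & Fourier coordinates; compactness of the Hilbert cube \\ \hline
Existence & Minimizing sequence; weak limit; uniform convergence; weak lower semicontinuity & Minimum of a continuous function \\ \hline
Consistency & Weak subsequential limit; its identification; return to the whole sequence; convergence of norms; Radon--Riesz property & Minimum of a continuous function; parallelogram law \\ \hline
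\end{tabular}
\end{table}

Both routes also use continuity and identifiability of the mismatch, and both begin the consistency proof by comparing $\hat\psi_d$ with $\tilde\psi_d$.

\section{Discussion}

We have derived existence and consistency from one compact set and the extreme value theorem. Most of the ingredients are classical. Proposition \ref{prop:ball} is a known form of the compactness theorem of \citet{rellich1930}, and viewing a Sobolev ball as an ellipsoid of Fourier coefficients is a textbook device. It is especially short here because the penalty has no zeroth-order term, so that sines and cosines diagonalize it without boundary conditions on $\psi$. The extra variable $s$ in the existence proof is the usual epigraph reformulation from optimization. Identifiability is essentially Proposition 3 of \citet{wu2026}, and it can also be obtained from the local variation of the signal \citep{chakraborty2017}. We use finiteness of the level sets instead.

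The step that we have not seen elsewhere is the minimization of the mismatch over the reflected ball. Its closest relative is the proof of the Radon--Riesz property in uniformly convex spaces \citep[Proposition 3.32]{brezis2011}, which obtains a lower bound on the norms of midpoints from weak convergence. Here the mismatch supplies that bound directly, which is why weak convergence never has to be established.

The same step also yields an inequality. Let $0<r<2\rho$, and let $m_r>0$ be the minimum of $\D_i$ on $-\psi_0+r\BB$. Then $\|\psi+\psi_0\|_{\HH}^2\ge r^2(1-\D_i(\psi)/m_r)$ both inside and outside that ball. By the parallelogram law, every $\psi\in\HH$ satisfies
$$
\|\psi-\psi_0\|_{\HH}^2\le 2\bigl(\|\psi\|_{\HH}^2-\rho^2\bigr)+(4\rho^2-r^2)+\frac{r^2}{m_r}\,\D_i(\psi).
$$
This is an approximate variational source condition, of the kind that \citet{flemming2017} establishes in much greater generality using weakly convergent subsequences. We have not estimated $m_r$. Lower bounds for it, under further assumptions on $f$ and $\psi_0$, would turn Theorem \ref{thm:consis} into an explicit rate.

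\vspace{24pt}

\appendix

\noindent{\Large\bf Appendices}

\section{Proof of Proposition \ref{prop:ball} on the Unit Ball}
\label{app:ball}

We use two standard facts.
\begin{itemize}
\item Each of the systems $\{\sqrt2\sin k\pi t\}_{k\ge1}$ and $\{1\}\cup\{\sqrt2\cos k\pi t\}_{k\ge1}$ is an orthonormal basis of $\LL^2(I)$. That is, taking coefficients is an isometry of $\LL^2(I)$ onto $\ell^2$ \citep[Chapter 3]{folland1992}.
\item The Hilbert cube $[-1,1]^{\mathbb N}$, with coordinatewise convergence, is a compact metrizable space. This is the Bolzano--Weierstrass theorem together with the diagonal argument.
\end{itemize}

\begin{proof}
Give $\psi\in\HH$ the coordinates
$$
c_0=\int_0^1\psi'(t)\,dt,\qquad c_k=\sqrt2\int_0^1\psi''(t)\sin k\pi t\,dt\quad(k\ge1).
$$
Any choice of $c_0\in\mathbb R$ and $\psi''\in\LL^2(I)$ determines exactly one $\psi\in\HH$, since $c_0$ and the zero mean fix the two constants of integration. Hence $\psi\mapsto c$ is a linear bijection of $\HH$ onto $\ell^2$. Denote its inverse by $c\mapsto\psi_c$.

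The sines vanish at $0$ and $1$, so integration by parts gives $\sqrt2\int_0^1\psi'(t)\cos k\pi t\,dt=-c_k/(k\pi)$. By Parseval's identity,
\begin{equation}
\|\psi_c'\|_{\LL^2}^2=c_0^2+\sum_{k\ge1}\frac{c_k^2}{k^2\pi^2},
\qquad
\|\psi_c\|_{\HH}^2=c_0^2+\sum_{k\ge1}\Bigl(1+\frac1{k^2\pi^2}\Bigr)c_k^2 .
\label{eq:parseval}
\end{equation}
Thus $\BB=\{\psi_c:c\in E\}$, where $E$ is the set of real sequences for which every partial sum of the second series is at most $1$. This is a closed subset of the Hilbert cube, so it is compact.

Every $\psi\in\HH$ has mean zero and therefore vanishes somewhere, which gives $\|\psi\|_\infty\le\int_0^1|\psi'|\le\|\psi'\|_{\LL^2}$. For $b,c\in E$, Equation \eqref{eq:parseval} now yields
$$
\|\psi_b-\psi_c\|_\infty^2\le(b_0-c_0)^2+\sum_{k\ge1}\frac{(b_k-c_k)^2}{k^2\pi^2}.
$$
The $k$th term is at most $4/(k\pi)^2$, so the right side tends to $0$ as $b\to c$ coordinatewise. Hence $\BB$ is the image of the compact set $E$ under a continuous map into $C(I)$.
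\end{proof}

\section{Proofs of the Mismatch Properties}
\label{app:mismatch}

\subsection{Proof of Lemma \ref{lem:cont}}

\begin{proof}
If $\|\chi-\psi\|_\infty\le\delta$, then Equation \eqref{eq:warp} gives $e^{-2\delta}\gamma_\psi'\le\gamma_\chi'\le e^{2\delta}\gamma_\psi'$. Hence $\gamma_\psi'$ and its integral $\gamma_\psi$, as elements of $C(I)$, depend continuously on $\psi$. So do $A_\psi$ and $W_\psi$, because $g$ and the square root are uniformly continuous and multiplication is continuous in $C(I)$. Since $f$ and $f^2$ are integrable, each term of
$$
\D_i(\psi)=\int_0^1f^2W_\psi-2\int_0^1fA_\psi W_\psi+\int_0^1A_\psi^2W_\psi
$$
is continuous in $\psi$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ident}}

\begin{proof}
Let $\psi\in\HH$ and $h=\gamma_{\psi_0}^{-1}\circ\gamma_\psi$, so that $A_\psi=f\circ h$. The integrand in Equation \eqref{eq:obj} is continuous and $W_\psi>0$, so $\D_i(\psi)=0$ if and only if $f=f\circ h$. This holds for $\psi=\psi_0$.

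Conversely, if $f=f\circ h$, then $h$ maps each level set of $f$ into itself. These sets are finite because $f$ is reasonable, and a strictly increasing map of a finite ordered set into itself is the identity. Thus $h(t)=t$ for every $t$. Therefore $\gamma_\psi=\gamma_{\psi_0}$, and $\psi=\psi_0$ by Equation \eqref{eq:clr}.
\end{proof}

\section{Proof of Theorem \ref{thm:exist} on Existence}
\label{app:exist}

\begin{proof}
The set $\BB\cap V$ is compact by Proposition \ref{prop:ball}, since either it equals $\BB$ or $V$ is finite-dimensional and hence closed in $C(I)$. Put $R=\sqrt{\D_i(0)/\lambda}$. By Lemma \ref{lem:cont}, the function
$$
F(s,u)=\D_i(su)+\lambda s^2
$$
is continuous on the nonempty compact set $[0,R]\times(\BB\cap V)$. Let $(s^*,u^*)$ minimize it, and put $\psi^*=s^*u^*\in V$.

Any $\psi\in V$ with $\|\psi\|_{\HH}\le R$ can be written as $su$ with $s=\|\psi\|_{\HH}$ and $u\in\BB\cap V$. Since $\|\psi^*\|_{\HH}\le s^*$,
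$$
\OO_i(\psi^*)\le F(s^*,u^*)\le F(s,u)=\OO_i(\psi).
$$
Every other $\psi\in V$ satisfies $\OO_i(\psi)>\lambda R^2=\OO_i(0)\ge\OO_i(\psi^*)$.
\end{proof}

\section{Proof of Theorem \ref{thm:consis} on Consistency}
\label{app:consis}

\begin{proof}
Put $\rho=\|\psi_0\|_{\HH}$. By the minimality of $\hat\psi_d$ and the hypotheses,
$$
\frac{\D_i(\hat\psi_d)}{\lambda_d}+\|\hat\psi_d\|_{\HH}^2
\le\frac{\D_i(\tilde\psi_d)}{\lambda_d}+\|\tilde\psi_d\|_{\HH}^2\longrightarrow\rho^2 .
$$
Hence $\D_i(\hat\psi_d)\to0$ and $\limsup_d\|\hat\psi_d\|_{\HH}\le\rho$. This settles the case $\rho=0$.

Otherwise, fix $0<r<2\rho$. The ball $-\psi_0+r\BB$ is compact by Proposition \ref{prop:ball} and does not contain $\psi_0$. By Lemmas \ref{lem:cont} and \ref{lem:ident}, $\D_i$ has a positive minimum on it. So $\hat\psi_d$ lies outside this ball for all large $d$, that is, $\|\hat\psi_d+\psi_0\|_{\HH}>r$. By the parallelogram law,
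$$
\limsup_{d\to\infty}\|\hat\psi_d-\psi_0\|_{\HH}^2
=\limsup_{d\to\infty}\Bigl(2\|\hat\psi_d\|_{\HH}^2+2\rho^2-\|\hat\psi_d+\psi_0\|_{\HH}^2\Bigr)
\le4\rho^2-r^2 .
$$
Letting $r\uparrow2\rho$ completes the proof.
\end{proof}

\section*{Declaration of Generative AI Use}

The text and proofs of this paper were produced by an AI language model.

\end{document}
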